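\documentclass[10pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CB}{\mathcal{CB}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\fl}[1]{\lfloor #1 \rfloor}
\newcommand{\dd}{\,\mathrm{d}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Estimating Conditional Distributions via Empirical Checkerboard and Bernstein Approximations: Exact Consistency Thresholds, Rates and Limit Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

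\begin{document}

\maketitle

\begin{abstract}
We determine exactly when the empirical checkerboard and Bernstein approximations of a copula lead to uniformly consistent estimators of conditional distribution functions. For copulas with a continuous Markov kernel, Sch\"arer and Trutschnig proved strong consistency if the resolution or degree is $N=\fl{n^s}$ with $0<s<\frac12$. We first show that, for every sequence $N\to\infty$, the maximal error of the checkerboard estimator equals $\gamma(N\log n/n)+o(1)$ almost surely, with an explicit function $\gamma$ that does not depend on the distribution. Weak and strong consistency are therefore both equivalent to $N=o(n/\log n)$. We then show that the Bernstein estimator is weakly consistent if and only if $N=o(n)$, and strongly consistent if and only if a series test holds, which for regular sequences reads $N=o(n/\log\log n)$. For H\"older kernels we obtain the rates and the limit laws of both maximal errors. With a data-driven resolution the checkerboard estimator is minimax rate optimal for every H\"older exponent in $(0,1]$, whereas no deterministic sequence of degrees tending to infinity makes the Bernstein estimator so. Confidence bands for quantile regression and uniform rates for mean and expectile regression follow.
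\end{abstract}

{\small\textit{Keywords}: Conditional distribution, Copula, Erd\H{o}s--R\'enyi law, Uniform consistency

\textit{2020 MSC}: 60F15, 62G05, 62G08, 62G20, 62H05}

\section{Introduction}

Conditional means, quantiles and expectiles of a response $Y$ given a covariate $X$ are all functionals of the conditional distribution function. An estimator of this function which is accurate uniformly in both arguments thus serves several regression problems at once. For kernel and nearest neighbour smoothers the uniform theory is well developed, see \citet{stute86}, \citet{einmahl05} and \citet{portier21}, and, for bootstrap bands based on local polynomials, \citet{cattaneo26}. Such results usually concern regions on which the density of $X$ is bounded away from zero.

Sklar's theorem offers a route which needs no densities: one estimates the Markov kernel of the copula and inserts the empirical marginals. \citet{schaerer26} did so with the checkerboard and the Bernstein approximation of the empirical copula. Their Theorems 3.1 and 4.3 state that both estimators are strongly consistent, uniformly on $\R^2$, if the copula allows a continuous Markov kernel and the resolution or degree is $N=\fl{n^s}$ with $s\in(0,\frac12)$. They leave the rate of convergence and the asymptotic distribution open. The restriction on $s$ arises because the stochastic error is bounded by $2N$ times the uniform error of the empirical copula.

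The same range of $s$ appears in the consistency theorem of \citet{junker21} for the integrated error of the kernel. For that error, \citet{ansari26} recently obtained the rate $n^{-1/3}$ in expectation under a Lipschitz condition. \citet{choudhury26} proved weak convergence of the empirical checkerboard copula process, which concerns the copula rather than its kernel. Derivatives of the empirical Bernstein copula were used to estimate conditional distributions by \citet{janssen16}, and \citet{kojadinovic23} proved a uniform weak consistency result for them with degrees up to order $n^{1/2}$. We know of no necessary condition on $N$, and of no rate or limit law for the error over all of $\R^2$, for either estimator.

In this paper we settle these questions. Under the sole hypothesis of \citet{schaerer26} we characterize the sequences $N\to\infty$ for which each estimator is weakly or strongly consistent. For $N=\fl{n^s}$ the answer is $s<1$, but the exact thresholds differ: $n/\log n$ for the checkerboard, and $n$ (weak) or $n/\log\log n$ (strong) for the Bernstein estimator. The conditions are necessary for each individual copula. For the checkerboard we also find the almost sure limit of the error when consistency fails. For H\"older kernels we then derive rates and distribution-free limit laws. The extended range of $N$ matters here: for H\"older exponents below $\frac12$ the optimal resolution grows faster than $\sqrt n$, and for Lipschitz kernels our Bernstein limit law applies to degrees beyond $\sqrt n$.

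The proofs rest on an exact representation of both estimators through the concomitants of the order statistics of $X$. Several ideas have classical predecessors. Regression on blocks of order statistics was studied by \citet{partha61}. The behaviour for blocks of length of order $\log n$ is a law of the type of \citet{erdos70}; related inconsistency results for kernel density estimators are due to \citet{deheuvels92}, see also \citet{varron12}. The $\log\log n$ threshold parallels the one of \citet{devroye82} for nearest neighbour regression at a single point. The larger variance of Bernstein estimators at the boundary is known from \citet{leblanc12}, and a failure of minimax optimality for beta kernel density estimators from \citet{bertin11}.

Section~\ref{sec:notation} fixes the notation and derives the representation. Sections~\ref{sec:cb} and~\ref{sec:bern} treat the checkerboard and the Bernstein estimator, and Section~\ref{sec:reg} applies the results to regression.

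\section{Notation and Preliminaries}\label{sec:notation}

We write $\I=[0,1]$, $\lambda$ for Lebesgue measure and $\|\cdot\|$ for the supremum norm. The letters $c,C$ denote positive constants which may change from line to line. Put $I_1^N=[0,\frac1N]$ and $I_i^N=(\frac{i-1}N,\frac iN]$ for $2\le i\le N$. Throughout, $n\ge3$ is the sample size, $N\geq 2$ is the resolution or degree, and
\[ k:=n/N, \]
which need not be an integer. Sequences $N=N(n)$ are deterministic unless stated otherwise.

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent with continuous distribution function $H$, marginals $F,G$ and copula $A$. A Markov kernel $K_A$ of $A$ is a regular conditional distribution of $V$ given $U$, where $(U,V)\sim A$. We fix a version and set
\[ \kappa(u,v):=K_A(u,[0,v]),\qquad K_H(x,(-\infty,y]):=\kappa(F(x),G(y)). \]
Then $K_H$ is a regular conditional distribution of $Y_1$ given $X_1$, see \citet[eq.~(2.2)]{schaerer26}. The copula \emph{allows a continuous Markov kernel} if $\kappa$ can be chosen continuous on $\I^2$, and we then always use this version. In that case $\kappa(u,0)=0$ for almost every and hence for every $u$, so $\kappa(u,\cdot)$ maps $\I$ onto $\I$. The modulus of continuity
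\[ \omega(\delta):=\sup\{|\kappa(u,v)-\kappa(u',v')|:\ |u-u'|\le\delta,\ |v-v'|\le\delta\} \]
is subadditive. We call $\kappa$ \emph{$\alpha$-H\"older} if $\alpha\in(0,1]$ and $\omega(\delta)\le L\delta^\alpha$ for some $L$, or if $\alpha\in(1,2]$ and the first partial derivatives of $\kappa$ exist and are $(\alpha-1)$-H\"older.

The pairs $(U_l,V_l):=(F(X_l),G(Y_l))$ form a sample from $A$, and we put $\U:=\sigma(U_1,U_2,\dots)$. Ties have probability zero and are ignored. Let $U_{(r)}$ and $V_{(r)}$ be the order statistics of the first $n$ observations, with $V_{(0)}:=0$, and let $V_{[r]}$ be the value paired with $U_{(r)}$. We write $F_n,G_n,\tilde F_n,\tilde G_n$ for the empirical distribution functions of the $X_l,Y_l,U_l,V_l$, and
\[ e_n:=\max\{\|\tilde F_n-\mathrm{id}\|,\|\tilde G_n-\mathrm{id}\|\}. \]
Recall that $e_n\ge\frac1{2n}$, that $e_n\to0$ almost surely, and that $e_n=O_\PP(n^{-1/2})$. If $\pi(r)$ is the rank of $V_{[r]}$, the (bilinear) empirical copula $E_n$ has density $n$ on the squares $I_r^n\times I^n_{\pi(r)}$ and $0$ elsewhere.

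\subsection{Checkerboard and Bernstein Approximations}

The Markov kernels of the checkerboard approximation $\CB_N(E_n)$ and of the Bernstein approximation $\B_N(E_n)$, evaluated at $(\hat u,[0,\hat v])$, both have the form
\begin{equation}\label{eq:def}
 N\,\EE^*\Big(E_n\big(\tfrac{\iota}N,T\big)-E_n\big(\tfrac{\iota-1}N,T\big)\Big),
\end{equation}
see \citet[eqs.~(2.6) and (2.8)]{schaerer26}. Here $\EE^*$ and $\PP^*$ refer to auxiliary random variables, the sample being fixed, and $\iota,T$ are independent with the following laws.
\begin{itemize}
\item Checkerboard: $\iota$ is the index with $\hat u\in I^N_\iota$, and $T$ has mean $\hat v$ and takes as values the endpoints of the interval $I_j^N$ containing $\hat v$.
\item Bernstein: $\iota-1\sim\operatorname{Bin}(N-1,\hat u)$ and $NT\sim\operatorname{Bin}(N,\hat v)$. We write $p_{m,i}(u)=\binom mi u^i(1-u)^{m-i}$.
\end{itemize}
We study the maximal error
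\[ \Delta_n^{\CB}:=\sup_{(x,y)\in\R^2}\big|K_{\CB_N(E_n)}(F_n(x),[0,G_n(y)])-K_H(x,(-\infty,y])\big| \]
and its Bernstein analogue $\Delta_n^{\B}$. For $(u,v)\in\I^2$ let $\hat\kappa(u,v)$ be the quantity \eqref{eq:def} with $\hat u:=\tilde F_n(u)$ and $\hat v:=\tilde G_n(v)$. Almost surely $F_n=\tilde F_n\circ F$ and $G_n=\tilde G_n\circ G$, so the estimator at $(x,y)$ is $\hat\kappa(F(x),G(y))$. The ranges of $F$ and $G$ contain $(0,1)$, and $\tilde F_n,\tilde G_n$ are constant near $0$ and near $1$. Hence, for continuous $\kappa$, the maximal error of either estimator equals $\|\hat\kappa-\kappa\|$.

Let $\zeta_1,\zeta_2$ be further independent auxiliary variables, uniform on $(0,1)$, and set
\[ S:=\frac{\iota-\zeta_1}{N},\qquad \rho:=\lceil nS\rceil,\qquad U^*:=U_{(\rho)},\qquad V^*:=V_{(\fl{nT+\zeta_2})}. \]
Under $\PP^*$ the pair $(\iota,\rho)$ is independent of $V^*$, and given $\iota=i$ the probability of $\rho=r$ is
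\[ a_{i,r}:=N\lambda(I_i^N\cap I_r^n)\le 1/k . \]

\begin{lemma}\label{lem:rep}
For both estimators, every $N\ge2$ and every $(u,v)\in\I^2$,
\begin{gather}
 \hat\kappa(u,v)=\PP^*(V_{[\rho]}\le V^*),\label{eq:rep}\\
 |(U^*-u)-(S-\hat u)|\le4e_n,\qquad |(V^*-v)-(T-\hat v)|\le4e_n,\label{eq:shift}\\
 |\EE^*U^*-u|\le \tfrac1N+4e_n,\qquad |\EE^*V^*-v|\le4e_n,\label{eq:first}\\
 \big(\EE^*\max\{|U^*-u|,|V^*-v|\}^2\big)^{1/2}\le2N^{-1/2}+4e_n.\label{eq:second}
\end{gather}
\end{lemma}
\begin{proof}
Integrating the density of $E_n$ gives
\[ N\Big(E_n\big(\tfrac iN,t\big)-E_n\big(\tfrac{i-1}N,t\big)\Big)=\sum_{r=1}^n a_{i,r}\; n\lambda\big([0,t]\cap I^n_{\pi(r)}\big). \]
The factor $n\lambda([0,t]\cap I^n_{\pi(r)})$ equals $\PP^*(\pi(r)\le\fl{nt+\zeta_2})$, and $\pi(r)\le m$ is equivalent to $V_{[r]}\le V_{(m)}$. This proves \eqref{eq:rep}. Next, $|U_{(\rho)}-\rho/n|\le e_n$, $|\rho/n-S|\le1/n\le2e_n$ and $|\hat u-u|\le e_n$. The same bounds hold in the second coordinate, so \eqref{eq:shift} follows.

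In both cases $\EE^*T=\hat v$. For the checkerboard, $|S-\hat u|$ and $|T-\hat v|$ are at most $1/N$. In the Bernstein case $\EE^*S-\hat u=(\frac12-\hat u)/N$, and $S$ and $T$ have variance at most $1/(4N)$. Thus $\EE^*(S-\hat u)^2$ and $\EE^*(T-\hat v)^2$ never exceed $1/N$, and \eqref{eq:first} and \eqref{eq:second} follow from \eqref{eq:shift}.
\end{proof}

\subsection{Runs and Blocks}

For $1\le a\le b\le n$ let $R_n(a,b)$ be the set of indices $l\le n$ for which the rank of $U_l$ among $U_1,\dots,U_n$ lies in $[a,b]$. We call these sets the \emph{runs at time $n$}. They are $\U$-measurable. For $N\le n$ the \emph{blocks}
\[ B_i:=R_n(\fl{(i-1)k}+1,\fl{ik}),\qquad i=1,\dots,N, \]
are disjoint and have $\fl k$ or $\lceil k\rceil$ elements. We have
\begin{equation}\label{eq:round}
 \sum_{r=1}^n\Big|a_{i,r}-\tfrac1k\ind{\fl{(i-1)k}<r\le\fl{ik}}\Big|\le\frac2k,
\end{equation}
since only $r=\fl{(i-1)k}+1$ and $r=\fl{ik}+1$ can contribute. Define
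\[ \bar\kappa(u,v):=\EE^*\kappa(U^*,V^*),\qquad \xi_i(v):=\frac1k\sum_{l\in B_i}\big(\ind{V_l\le v}-\kappa(U_l,v)\big). \]
The next two lemmas hold for every copula and every version of its kernel.

\begin{lemma}\label{lem:dec}
For both estimators, $N\le n$ and $(u,v)\in\I^2$,
\begin{equation}\label{eq:dec}
 \big|\hat\kappa(u,v)-\bar\kappa(u,v)-\EE^*\xi_\iota(V^*)\big|\le2/k .
\end{equation}
If $N(n)\to\infty$ and $Q\subset\I^2$ is a compact set of continuity points of $\kappa$, then $\sup_Q|\bar\kappa-\kappa|\to0$ almost surely.
\end{lemma}
\begin{proof}
Inequality \eqref{eq:dec} follows from \eqref{eq:rep} and \eqref{eq:round}. Given $\epsilon>0$, compactness provides $\delta>0$ such that $|\kappa(z')-\kappa(z)|\le\epsilon$ whenever $z\in Q$, $z'\in\I^2$ and $\|z'-z\|\le\delta$. By \eqref{eq:second} and Markov's inequality, $\sup_Q|\bar\kappa-\kappa|\le\epsilon+(2N^{-1/2}+4e_n)^2/\delta^2$.
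\end{proof}

\begin{lemma}\label{lem:conc}
For a finite nonempty $\U$-measurable index set $B$ let $\Sigma(B):=\sup_{v}|\sum_{l\in B}(\ind{V_l\le v}-\kappa(U_l,v))|$. Then $\EE(\Sigma(B)\mid\U)\le4\sqrt{|B|}$ and
\[ \PP\big(\Sigma(B)^2>|B|(32+z)\mid\U\big)\le e^{-z},\qquad z\ge0. \]
\end{lemma}
\begin{proof}
Given $\U$, the $V_l$ are independent with distribution functions $\kappa(U_l,\cdot)$. By symmetrization and sorting the $V_l$, the expectation is at most twice the expected maximal modulus of a simple random walk with $|B|$ steps. By Doob's $L^2$ inequality it is thus at most $4\sqrt{|B|}$. Changing one $V_l$ changes $\Sigma(B)$ by at most one. So, by the bounded differences inequality \citep{mcdiarmid89}, $\Sigma(B)$ exceeds $\sqrt{|B|}(4+\sqrt{z/2})$ with probability at most $e^{-z}$. Finally, $(4+\sqrt{z/2})^2\le32+z$.
\end{proof}

\section{Uniform Convergence of the Empirical Checkerboard Approximations}\label{sec:cb}

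In this section $\hat\kappa$ denotes the checkerboard estimator. We state the main result first and prove it after three lemmas. Let $\operatorname{kl}(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$ and
\[ J(x):=\inf_{0<p\le1-x}\operatorname{kl}(p+x,p),\qquad x\in[0,1). \]
This is the large deviation rate of the Kolmogorov--Smirnov statistic \citep{sethuraman64}. By Lemma~\ref{lem:ks} below it is an increasing homeomorphism from $[0,1)$ onto $[0,\infty)$. We denote its inverse by $\gamma$ and put $\gamma(\infty):=1$.

\begin{theorem}\label{thm:cb}
Let $H$ be continuous, let its copula allow a continuous Markov kernel, and let $N(n)\to\infty$ be arbitrary. Then
\begin{equation}\label{eq:main}
 \lim_{n\to\infty}\Big|\Delta_n^{\CB}-\gamma\Big(\frac{N(n)\log n}{n}\Big)\Big|=0\quad\text{almost surely.}
\end{equation}
In particular, the following are equivalent:
\begin{enumerate}
\item[(i)] $\Delta_n^{\CB}\to0$ almost surely;
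\item[(ii)] $\Delta_n^{\CB}\to0$ in probability;
\item[(iii)] $N(n)\log n/n\to0$.
\end{enumerate}
\end{theorem}

For $N=\fl{n^s}$ the error therefore tends to $0$ if $0<s<1$, and to $1$ if $s\ge1$.

The first step is to replace $\Delta_n^{\CB}$ by a statistic whose law does not depend on $H$. For continuous $\kappa$, the transforms $W_l:=\kappa(U_l,V_l)$ of \citet{rosenblatt52} are independent, uniform on $\I$ and independent of $\U$. Almost surely, for all $l$ and $v$, we have $V_l\le v$ if and only if $W_l\le\kappa(U_l,v)$. Let $W_{[r]}$ be the value paired with $U_{(r)}$, and define
\begin{gather*}
 \Gamma_u(t):=\PP^*(W_{[\rho]}\le t),\qquad M_n:=\sup_{u,t\in\I}|\Gamma_u(t)-t|,\\
 D(B):=\sup_{t\in\I}\Big|\frac1{|B|}\sum_{l\in B}\ind{W_l\le t}-t\Big|.
\end{gather*}

\begin{lemma}\label{lem:pivot}
Let $\kappa$ be continuous and $\delta_{n,N}:=4/N+68\log n/n$. For every $N\geq2$,
\[ \PP\big(|\Delta_n^{\CB}-M_n|>\omega(\delta_{n,N})\big)\le2n^{-3}. \]
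If $N\le n$, then $|M_n-\max_{i\le N}D(B_i)|\le3/k$.
\end{lemma}
\begin{proof}
Put $h:=(2k+2+32\log n)/n$, so that $2h\le\delta_{n,N}$. There are at most $n$ cells $((j-1)h,jh)$ contained in $\I$. By Chernoff's bound, a given cell contains at most $nh/2$ of the points $U_1,\dots,U_n$ with probability at most $e^{-nh/8}\le n^{-4}$. So, with probability at least $1-2n^{-3}$, every cell contains more than $k+1$ of the $U_l$ and more than $k+1$ of the $V_l$. We work on this event.

From $|S-\hat u|\le1/N$ we obtain
\begin{equation}\label{eq:support}
 |\rho-n\hat u|\le k+1 .
\end{equation}
The open interval between $u$ and $U^*$ thus contains at most $k+1$ of the $U_l$. It therefore contains no cell, and $|U^*-u|\le2h$. In the same way $|V^*-v|\le2h$. By \eqref{eq:rep} we have $\hat\kappa(u,v)=\PP^*(W_{[\rho]}\le\kappa(U^*,V^*))$, so with $\eta:=\omega(\delta_{n,N})$,
\begin{equation}\label{eq:sandwich}
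 \Gamma_u(\kappa(u,v)-\eta)\le\hat\kappa(u,v)\le\Gamma_u(\kappa(u,v)+\eta),\qquad (u,v)\in\I^2.
\end{equation}
This gives $\Delta_n^{\CB}\le M_n+\eta$. Conversely, fix $u,t\in\I$. If $t+\eta\le1$, choose $v$ with $\kappa(u,v)=t+\eta$; then \eqref{eq:sandwich} yields $\Gamma_u(t)-t\le\Delta_n^{\CB}+\eta$. If $t+\eta>1$, this inequality is trivial. Using $t-\eta$ in the same way gives $t-\Gamma_u(t)\le\Delta_n^{\CB}+\eta$. Hence $M_n\le\Delta_n^{\CB}+\eta$.

If $N\le n$, each $I_i^N$ contains a multiple of $1/n$, so $\iota$ takes all values $1,\dots,N$ as $u$ varies. The second claim now follows from \eqref{eq:round} and $\big||B_i|/k-1\big|\le1/k$.
\end{proof}

The facts in the next lemma are classical. We include the short proof because we need them for all sample sizes.

\begin{lemma}\label{lem:ks}
The function $J$ is an increasing homeomorphism from $[0,1)$ onto $[0,\infty)$. Moreover, $D_\ell:=D(\{1,\dots,\ell\})$ has the following properties.
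\begin{enumerate}
\item[(a)] $\PP(\ell J(D_\ell)>z)\le2\ell e^{-z}$ for all $\ell\ge1$ and $z>0$.
\item[(b)] If $x\in(0,1)$ and $J'>J(x)$, there is $c>0$ with $\PP(D_\ell>x)\ge ce^{-\ell J'}$ for all $\ell\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\operatorname{kl}$ is jointly convex, $J$ is convex. Pinsker's inequality and the choice $p=1-x$ give $2x^2\le J(x)\le-\log(1-x)$, so $J$ is continuous and strictly increasing. Also $J(x)\ge-x\log(1-x)-\log2\to\infty$ as $x\to1$.

(a) Put $x=\gamma(z/\ell)$. If the empirical distribution function exceeds the identity by more than $x$ somewhere, then for some $i\le\ell$ at least $i$ observations lie below $p=i/\ell-x>0$. For each $i$, Chernoff's bound shows that this has probability at most $e^{-\ell\operatorname{kl}(p+x,p)}\le e^{-z}$. The other direction follows by reflection.

(b) Choose $x'\in(x,1)$ and $p\in(0,1-x']$ with $\operatorname{kl}(p+x',p)<J'$. We have $\PP(D_\ell>x)\ge\PP(\operatorname{Bin}(\ell,p)>\ell(p+x))$. The right-hand side is positive for every $\ell$, and by Cram\'er's theorem it is at least $e^{-\ell J'}$ for large $\ell$.
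\end{proof}

When $k$ is of order $\log n$, a union bound over the blocks at each time $n$ is not summable at the level needed for \eqref{eq:main}. We instead count every run only once, at the time it is created.

\begin{lemma}\label{lem:runs}
Let $\kappa$ be continuous. There is an almost surely finite random variable $Z_0$ such that, for every $n$ and every run $B$ at time $n$,
\[ |B|\,J(D(B))\le\log n+2\log\log(n+2)+4\log|B|+Z_0 . \]
\end{lemma}
\begin{proof}
If $B$ is a run at time $n$, it is also a run at time $m:=\max B\le n$. For given $m$ and $\ell$, at most $\ell$ runs at time $m$ have $\ell$ elements and contain $m$. Condition on $\U$ and apply Lemma~\ref{lem:ks}(a). The probability that some such run violates the inequality, with $m$ in place of $n$ and $z>0$ in place of $Z_0$, is at most
\[ \sum_{m\ge1}\sum_{\ell\ge1}\frac{2\ell^2e^{-z}}{m\log^2(m+2)\,\ell^4}\le Ce^{-z}. \]
Letting $z\to\infty$ proves the claim.
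\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cb}]
Put $c_n:=N\log n/n=(\log n)/k$. Since $\delta_{n,N}\to0$, Lemma~\ref{lem:pivot} and the Borel--Cantelli lemma reduce \eqref{eq:main} to $M_n-\gamma(c_n)\to0$ almost surely.

\emph{Upper bound.} Fix an outcome with $Z_0<\infty$ and any subsequence along which $c_n\to c_\infty\in[0,\infty]$. If $c_\infty=\infty$, then $M_n\le1=\gamma(c_\infty)$. Otherwise $k\to\infty$ along the subsequence, and Lemma~\ref{lem:runs} gives
\[ J\Big(\max_iD(B_i)\Big)\le\frac{\log n+2\log\log(n+2)+4\log(k+1)+Z_0}{k-1}\longrightarrow c_\infty . \]
By Lemma~\ref{lem:pivot}, $\limsup M_n\le\gamma(c_\infty)$ along the subsequence. Compactness of $[0,\infty]$ yields $\limsup_n(M_n-\gamma(c_n))\le0$.

\emph{Lower bound.} Fix $\epsilon\in(0,1)$. Consider first those $n$ with $k\le3/\epsilon$, and put $\ell:=2\lceil3/\epsilon\rceil+3$. There are $\fl{n/\ell}$ disjoint runs of length $\ell$. Except with probability $(1-\epsilon^\ell)^{\fl{n/\ell}}$, which is summable, one of them has $W_l\le\epsilon$ for all its members. Let $u$ be the middle $U$-value of that run. By \eqref{eq:support}, $\Gamma_u(\epsilon)=1$, so $M_n\ge1-\epsilon$.

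Now consider those $n$ with $k>3/\epsilon$. Let $x$ be one of the finitely many positive multiples of $\epsilon$ with $x+\epsilon<1$, and fix $J'$ with $J(x)<J'<J(x+\epsilon)$. If $\gamma(c_n)\ge x+\epsilon$, then $k\le\log n/J(x+\epsilon)$ and $N\ge J(x+\epsilon)n/\log n$. The $D(B_i)$ are independent, so for these $n$ Lemma~\ref{lem:ks}(b) gives
\[ \PP\Big(\max_iD(B_i)\le x\Big)\le\exp\big(-cNe^{-(k+1)J'}\big)\le\exp\Big(-c'\,\frac{n^{1-J'/J(x+\epsilon)}}{\log n}\Big) \]
with $c'>0$, which is summable. Taking the largest $x$ with $x+\epsilon\le\gamma(c_n)$, we find that almost surely $\max_iD(B_i)\ge\gamma(c_n)-2\epsilon$ for all large $n$ under consideration. If there is no such $x$, this inequality is trivial. Hence $M_n\ge\gamma(c_n)-3\epsilon$.

The two cases show that $\liminf_n(M_n-\gamma(c_n))\ge-3\epsilon$ almost surely, which proves \eqref{eq:main}. The equivalences follow because $\gamma(c_n)\to0$ if and only if $c_n\to0$.
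\end{proof}

Lemma~\ref{lem:pivot} also provides a finite-sample bound and the asymptotic distribution of the error.

\begin{theorem}\label{thm:gumbel}
Let $\kappa$ be continuous.
\begin{enumerate}
\item[(a)] For $N\le n$ and $\vartheta\in(0,1)$, with probability at least $1-\vartheta-2n^{-3}$,
\[ \Delta_n^{\CB}\le\sqrt{\frac{\log(2N/\vartheta)}{2\fl k}}+\frac3k+\omega(\delta_{n,N}). \]
\item[(b)] If $N\to\infty$, $k/\log^3n\to\infty$ and $\sqrt{k\log N}\,\omega(1/N)\to0$, then
\[ \lim_{n\to\infty}\PP\Big(\frac{2n}{N}\big(\Delta_n^{\CB}\big)^2-\log(2N)\le z\Big)=\exp(-e^{-z}),\qquad z\in\R. \]
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Lemma~\ref{lem:pivot} and the inequality $\PP(D_\ell>x)\le2e^{-2\ell x^2}$ of \citet{massart90}.

For (b) we use the theorem of \citet{kmt75}: the uniform empirical process of $\ell$ observations can be coupled with a Brownian bridge so that their uniform distance exceeds $(C\log\ell+z)/\sqrt\ell$ with probability at most $Ce^{-z/C}$. Apply this independently to each block, with $z=2C\log n$. On a suitable probability space we obtain independent bridges $\beta_1,\dots,\beta_N$ with
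\[ \max_i\big|\sqrt kD(B_i)-\|\beta_i\|\big|=O_\PP\big(k^{-1/2}\log n\big). \]
Since $\omega(\delta_{n,N})\le5\omega(1/N)$ for large $n$, Lemma~\ref{lem:pivot} and the assumptions give
\[ \sqrt k\Delta_n^{\CB}=\max_i\|\beta_i\|+o_\PP\big((\log N)^{-1/2}\big). \]
Kolmogorov's formula implies $\PP(\|\beta_1\|>x)\sim2e^{-2x^2}$ as $x\to\infty$. Hence $2\max_i\|\beta_i\|^2-\log(2N)$ has the stated limit law, and $\max_i\|\beta_i\|=O_\PP(\sqrt{\log N})$. Squaring the last display completes the proof.
\end{proof}

If $\kappa$ is $\alpha$-H\"older with $\alpha\le1$, part (b) covers $N=\fl{n^s}$ for all $s\in(\frac1{2\alpha+1},1)$. The bound in (a) is of smallest order for $N\asymp(n/\log n)^{1/(2\alpha+1)}$. The method of \citet{lepski90} attains the resulting rate without knowledge of $\alpha$. Write $\hat\kappa_N$ for the estimator with resolution $N$, put $\tau_N:=5\sqrt{N\log n/n}$ and $\mathcal N:=\{2,\dots,\fl{n/\log n}\}$, and let
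\[ \hat N:=\min\big\{N\in\mathcal N:\ \|\hat\kappa_N-\hat\kappa_{N'}\|\le4\tau_{N'}\text{ for all }N'\in\mathcal N,\ N'\ge N\big\}. \]
This resolution depends on the ranks only.

\begin{theorem}\label{thm:minimax}
Let $\alpha\in(0,1]$ and $r_n:=(\log n/n)^{\alpha/(2\alpha+1)}$.
\begin{enumerate}
\item[(a)] If $\kappa$ is continuous, then $\|\hat\kappa_{\hat N}-\kappa\|\to0$ almost surely. If $\omega(\delta)\le L\delta^\alpha$, then $\PP(\|\hat\kappa_{\hat N}-\kappa\|>Cr_n)\le4n^{-2}$ for $n\ge n_0$, where $C$ and $n_0$ depend only on $\alpha$ and $L$.
\item[(b)] There is $c>0$ such that, for all large $n$ and every estimator $\tilde\kappa$ based on $(U_l,V_l)_{l\le n}$, some copula with $\omega(\delta)\le2\delta^\alpha$ satisfies $\PP(\|\tilde\kappa-\kappa\|\ge cr_n)\ge\frac12$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) For $N\in\mathcal N$ we have $\delta_{n,N}\le72/N$. By Theorem~\ref{thm:gumbel}(a) with $\vartheta=2n^{-3}$, with probability at least $1-4n^{-2}$,
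\[ \|\hat\kappa_N-\kappa\|\le\tau_N+72\,\omega(1/N)\quad\text{for all }N\in\mathcal N. \]
Suppose that $N_0\in\mathcal N$ satisfies $72\,\omega(1/N_0)\le\tau_{N_0}$. On the above event $\|\hat\kappa_N-\kappa\|\le2\tau_N$ for all $N\ge N_0$ in $\mathcal N$. Hence $\hat N\le N_0$ and $\|\hat\kappa_{\hat N}-\kappa\|\le6\tau_{N_0}$. For continuous $\kappa$, any $\epsilon\in(0,1)$ and large $n$ we may take $N_0=\fl{\epsilon n/\log n}$, which gives the bound $30\sqrt\epsilon$. In the H\"older case we may take $N_0=\lceil C(n/\log n)^{1/(2\alpha+1)}\rceil$ with $C$ large.

(b) We adapt the usual construction \citep{stone82} to copulas. Let $m:=\lceil(n/\log n)^{1/(2\alpha+1)}\rceil$, $\varphi(x):=\sin(2\pi x)\ind{x\in\I}$, $\kappa_0(u,v):=v$ and
\[ \kappa_j(u,v):=v+\tfrac13m^{-\alpha}\varphi(mu-j+1)\,v(1-v),\qquad j=1,\dots,m. \]
Each $\partial_v\kappa_j$ is positive and integrates to one in either variable, so it is a copula density. The modulus of $\kappa_j$ is at most $(1+\frac13+\frac\pi6)\delta^\alpha\le2\delta^\alpha$, and $\|\kappa_i-\kappa_j\|=m^{-\alpha}/12$ for $i\ne j$. Bounding the Kullback--Leibler divergence of one observation by its $\chi^2$-divergence, the divergence of the $j$-th sample law from the $0$-th is at most $nm^{-2\alpha-1}/54\le(\log m)/10$ for large $n$. By Theorem~2.5 of \citet{tsybakov09}, every estimator then errs by at least $m^{-\alpha}/24$ under one of these laws with probability at least $\frac{\sqrt m}{1+\sqrt m}\big(\frac45-(5\log m)^{-1/2}\big)$.
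\end{proof}

We close the section by dropping the continuity assumption. It cannot be avoided for uniform convergence on $\R^2$, but consistency persists wherever it holds locally. Part (a) is the sample counterpart of Propositions 3.6 and 4.4 of \citet{schaerer26}.

\begin{proposition}\label{prop:local}
Let $A$ be any copula and $K_A$ any version of its Markov kernel.
\begin{enumerate}
\item[(a)] If $A$ does not allow a continuous Markov kernel, there is $c>0$ such that almost surely $\Delta_n^{\CB}\ge c$ and $\Delta_n^{\B}\ge c$ for all $n$ and $N$.
\item[(b)] If $N\to\infty$ and $N\log n/n\to0$, then $\sup_Q|\hat\kappa-\kappa|\to0$ almost surely for every compact set $Q$ of continuity points of $\kappa$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Suppose that the restriction of $\kappa$ to $(0,1)^2$ had a continuous extension $\tilde\kappa$ to $\I^2$. Then $\tilde\kappa$ would be nondecreasing in $v$, and $A(u,v)=\int_0^u\tilde\kappa(t,v)\dd t$ would hold on $\I^2$ by continuity. In particular $\tilde\kappa(\cdot,0)=0$ and $\tilde\kappa(\cdot,1)=1$, so $\tilde\kappa$ would define a continuous Markov kernel of $A$. The restriction therefore has oscillation $2c>0$ at some point $(u_0,v_0)\in\I^2$. Almost surely no $U_l$ equals $u_0$ and no $V_l$ equals $v_0$. Both estimators are then constant near $(u_0,v_0)$, so their error is at least $c$.

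(b) By Lemma~\ref{lem:conc}, $\max_i\|\xi_i\|^2\le2(32+3\log n)/k$ with probability at least $1-n^{-2}$. Now apply Lemma~\ref{lem:dec} and the Borel--Cantelli lemma.
\end{proof}

For nondegenerate Gaussian copulas and for Clayton copulas with positive parameter, for instance, part (b) applies with $Q=[\epsilon,1-\epsilon]\times\I$.

\section{Uniform Convergence of the Empirical Bernstein Approximations}\label{sec:bern}

From now on $\hat\kappa$ denotes the Bernstein estimator. Near $u=i/N\le\frac12$ it averages over about $\sqrt i$ blocks. We shall see that only the blocks next to the boundary contribute to its maximal stochastic error, so that the factor $\log n$ disappears. As $\iota$ and $V^*$ are independent, the stochastic term in \eqref{eq:dec} satisfies
\begin{equation}\label{eq:Xi}
 |\EE^*\xi_\iota(V^*)|\le\Xi(\hat u),\qquad\text{where}\quad \Xi(u):=\Big\|\sum_{i=1}^Np_{N-1,i-1}(u)\,\xi_i\Big\|.
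\end{equation}
We start with a deterministic inequality. Put $\mu(u):=1+N\min\{u,1-u\}$.

\begin{lemma}\label{lem:level}
Let $z\ge1$ and let $f_1,\dots,f_N$ be bounded functions such that
\[ \|f_a+\dots+f_b\|^2\le(b-a+1)\big(z+4\log\min\{b,N+1-a\}\big) \]
for all $1\le a\le b\le N$. Then, with an absolute constant $C$,
\[ \Big\|\sum_{i=1}^Np_{N-1,i-1}(u)f_i\Big\|^2\le Cz\,\mu(u)^{-1/4},\qquad u\in\I. \]
\end{lemma}
\begin{proof}
By symmetry we may assume $u\le\frac12$. Write $\mu=\mu(u)$ and $p_i=p_{N-1,i-1}(u)$. The sequence $(p_i)$ is unimodal and attains its maximum $p$ at $\fl{Nu}+1\le\mu$. The binomial characteristic function is bounded in modulus by $\exp(-2(N-1)u(1-u)\sin^2(t/2))$, so Fourier inversion gives $p\le C\mu^{-1/2}$.

For $\theta\in(0,p)$ the set $\{i:p_i>\theta\}$ is an interval of integers containing the mode. If $\ell_\theta$ is its cardinality, then its largest element is at most $\mu+\ell_\theta$, and $\int_0^p\ell_\theta\dd\theta=1$. Write $\sum_ip_if_i=\int_0^p\sum_{i:p_i>\theta}f_i\dd\theta$. The inequalities of Cauchy--Schwarz and Jensen give
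\[ \Big\|\sum_ip_if_i\Big\|^2\le\int_0^p\big(z+4\log(\mu+\ell_\theta)\big)\dd\theta\le p\big(z+4\log(\mu+1/p)\big). \]
Since $\mu+1/p\le Cp^{-2}$, the right-hand side is at most $Cz\sqrt p\le Cz\mu^{-1/4}$.
\end{proof}

\begin{lemma}\label{lem:Xi}
There is an absolute constant $C$ such that the following holds for every copula and every $z\ge0$.
\begin{enumerate}
\item[(a)] For $N\le n$, with probability at least $1-3e^{-z}$,
\[ k\,\Xi(u)^2\le C(1+z)\mu(u)^{-1/4}\quad\text{for all }u\in\I. \]
\item[(b)] For $m\ge3$, with probability at least $1-8e^{-z}$,
\[ k\|\Xi\|^2\le C(1+z+\log k)\quad\text{for all }m\le n<2m\text{ and }2\le N\le n. \]
\end{enumerate}
\end{lemma}
\begin{proof}
Put $f_i:=\sqrt{k/2}\,\xi_i$, $B_{ab}:=B_a\cup\dots\cup B_b$ and $d:=\min\{b,N+1-a\}$. Since $|B_{ab}|\le2k(b-a+1)$,
\begin{equation}\label{eq:partial}
 \|f_a+\dots+f_b\|^2\le(b-a+1)\,\Sigma(B_{ab})^2/|B_{ab}|.
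\end{equation}

(a) At most $2d$ pairs $(a,b)$ have a given value of $d$. By Lemma~\ref{lem:conc}, we have $\Sigma(B_{ab})^2/|B_{ab}|\le32+z+4\log d$ for all pairs, except with probability $\sum_d2d^{-3}e^{-z}\le3e^{-z}$. Now apply Lemma~\ref{lem:level}.

(b) Fix $r\ge1$ and consider all runs $R_n(a,r)$ with $1\le a\le r$ and $\max\{m,r\}\le n<2m$. From time $n-1$ to time $n$ these runs change only if $U_n$ has rank at most $r$ among $U_1,\dots,U_n$, which has probability $r/n\le r/m$. The expected number of distinct sets among them is therefore at most $r(1+r)\le2r^2$. Apply Lemma~\ref{lem:conc} to each of these sets given $\U$, take expectations and sum over $r$. Except with probability $\sum_r2r^{-2}e^{-z}\le4e^{-z}$, every run $B=R_n(a,r)$ with $m\le n<2m$ satisfies
\[ \Sigma(B)^2/|B|\le32+z+4\log r. \]
The same holds with ranks counted from the top. The largest rank in $B_{ab}$ is at most $kb$, and counted from the top it is at most $2k(N+1-a)$. By \eqref{eq:partial}, Lemma~\ref{lem:level} applies with $32+z+4\log(2k)$ in place of $z$.
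\end{proof}

We can now prove the main result of this section. For a sequence $N(n)$ and $j\ge2$ put
\[ q_j:=\min\{n/N(n):\ 2^j\le n<2^{j+1}\}. \]

\begin{theorem}\label{thm:bern}
Let $H$ be continuous, let its copula allow a continuous Markov kernel, and let $N(n)\to\infty$ be arbitrary.
\begin{enumerate}
\item[(a)] $\Delta_n^{\B}\to0$ in probability if and only if $N(n)/n\to0$.
\item[(b)] $\Delta_n^{\B}\to0$ almost surely if and only if
\begin{equation}\label{eq:series}
 \sum_je^{-\epsilon q_j}<\infty\quad\text{for every }\epsilon>0.
\end{equation}
\end{enumerate}
Condition \eqref{eq:series} holds if $N(n)\log\log n/n\to0$. The two conditions are equivalent if $n/N(n)$ is of the same order as a nondecreasing sequence.
\end{theorem}
\begin{proof}
\emph{Sufficiency.} Under either condition $k\to\infty$. By Lemma~\ref{lem:dec} and \eqref{eq:Xi} it suffices to show that $\|\Xi\|\to0$. Convergence in probability follows from Lemma~\ref{lem:Xi}(a). Under \eqref{eq:series}, apply Lemma~\ref{lem:Xi}(b) with $m=2^j$ and $z=\epsilon q_j$. The Borel--Cantelli lemma gives $\limsup_n\|\Xi\|^2\le C\epsilon$ almost surely, for every $\epsilon>0$.

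\emph{Necessity in (a).} For $\theta\in(0,\frac13)$ choose $v_0<v_1$ with $\kappa(0,v_0)=1-2\theta$ and $\kappa(0,v_1)=1-\theta$. At the point $(0,v_1)$ we have $\iota=1$, and $\PP^*(V^*\ge v_0)\to1$ almost surely by \eqref{eq:second}. On the event
\[ \Omega_n:=\Big\{\sum_ra_{1,r}\ind{V_{[r]}>v_0}\le\theta/2\Big\}, \]
the representation \eqref{eq:rep} therefore gives
\begin{equation}\label{eq:bad}
 \Delta_n^{\B}\ge(1-\tfrac\theta2)\PP^*(V^*\ge v_0)-(1-\theta)=\tfrac\theta2-o(1).
\end{equation}
Note that $a_{1,r}=0$ for $r>\lceil k\rceil$. If $k$ is bounded by an integer $\ell$ along a subsequence, then along it
\[ \PP(\Omega_n)\ge\EE\prod_{r\le\ell}\kappa(U_{(r)},v_0)\longrightarrow(1-2\theta)^\ell>0. \]
So $\Delta_n^{\B}$ does not tend to zero in probability.

\emph{Necessity in (b).} Suppose that the series diverges for some $\epsilon>0$. By (a) we may assume $q_j\to\infty$. Choose $\theta$ with $(1-3\theta)^3\ge e^{-\epsilon}$, and then an integer $L$ with $2^L\ge16/\theta$. The series still diverges along some residue class modulo $L$, and we restrict $j$ to large members of this class. Let $n_j$ attain the minimum defining $q_j$, and put
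\[ m_j:=2^{j+1-L}\le n_j/4,\qquad h_j:=2q_j/n_j=2/N(n_j)\to0. \]
Let $\mathcal E_j$ be the event that at least $q_j$ indices $l\in(m_j,n_j]$ satisfy $U_l\le h_j$ and that all such indices satisfy $V_l\le v_0$. Let $\mathcal F_j$ be the event that at most $\theta q_j/2$ indices $l\le m_j$ satisfy $U_l\le h_j$. On $\mathcal E_j\cap\mathcal F_j$, the $\lceil q_j\rceil$ smallest of $U_1,\dots,U_{n_j}$ lie in $[0,h_j]$, and at most $\theta q_j/2$ of them are paired with a value above $v_0$. As $a_{1,r}\le1/q_j$ at time $n_j$, we get $\mathcal E_j\cap\mathcal F_j\subset\Omega_{n_j}$.

Since $m_jh_j\le2^{2-L}q_j\le\theta q_j/4$, Markov's inequality gives $\PP(\mathcal F_j)\ge\frac12$. The number of $l\in(m_j,n_j]$ with $U_l\le h_j$ is binomial with mean in $[\frac32q_j,2q_j]$, so it lies in $[q_j,3q_j]$ with probability tending to one. Moreover $\kappa(\cdot,v_0)\ge1-3\theta$ on $[0,h_j]$ for large $j$. Hence
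\[ \PP(\mathcal E_j)\ge\tfrac12(1-3\theta)^{3q_j}\ge\tfrac12e^{-\epsilon q_j}. \]
Because $n_{j-L}<m_j$, the $\mathcal E_j$ are independent, and so almost surely infinitely many of them occur. Also $\mathcal F_j$ is independent of $(\mathcal E_i)_{i\ge j}$. As in the Feller--Chung lemma, splitting according to the last $j\in[j_0,j_1]$ for which $\mathcal E_j$ occurs gives
\[ \PP\Big(\bigcup_{j_0\le j\le j_1}(\mathcal E_j\cap\mathcal F_j)\Big)\ge\tfrac12\,\PP\Big(\bigcup_{j_0\le j\le j_1}\mathcal E_j\Big). \]
Let $j_1\to\infty$ and then $j_0\to\infty$. With probability at least $\frac12$ infinitely many $\Omega_{n_j}$ occur, and then $\limsup_n\Delta_n^{\B}\ge\theta/2$ by \eqref{eq:bad}.

\emph{The last two assertions.} If $N\log\log n/n\to0$, then $q_j/\log j\to\infty$, which implies \eqref{eq:series}. Conversely, let $n/N(n)\asymp g_n$ with $g_n$ nondecreasing, and assume \eqref{eq:series}. For every $\epsilon>0$ the terms $\exp(-\epsilon g_{2^j})$ are nonincreasing and summable, hence $o(1/j)$. So $g_{2^j}/\log j\to\infty$, and $g_n/\log\log n\to\infty$.
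\end{proof}

\begin{remark}
The proof that $\|\Xi\|\to0$ does not use continuity. Hence the conclusion of Proposition~\ref{prop:local}(b) holds for the Bernstein estimator whenever $N\to\infty$ and \eqref{eq:series} is satisfied.
\end{remark}

The limit law of the maximal error is produced by the two boundary layers. Let $\beta_0,\beta_1,\dots$ be independent Brownian bridges and
\[ Z:=\sup_{x\ge0}\Big\|\sum_{i=0}^\infty e^{-x}\frac{x^i}{i!}\,\beta_i\Big\|. \]
Almost surely the series converges locally uniformly in $x$, and $Z\ge\|\beta_0\|>0$. Let $Z'$ be an independent copy of $Z$.

\begin{theorem}\label{thm:bernlimit}
The variable $Z$ is almost surely finite. Let $\kappa$ be $\alpha$-H\"older with $\alpha\in(0,2]$, and let $N\to\infty$ and $N/n\to0$. Then
\[ \Delta_n^{\B}=O_\PP\big(\sqrt{N/n}+N^{-\alpha/2}\big). \]
If in addition $N^{1+\alpha}/n\to\infty$, then $\sqrt{n/N}\,\Delta_n^{\B}$ converges in distribution to $\max\{Z,Z'\}$.
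\end{theorem}
\begin{proof}
By \eqref{eq:second}, together with a first order Taylor expansion and \eqref{eq:first} if $\alpha>1$,
\[ \|\bar\kappa-\kappa\|\le C\big(N^{-1}+e_n+(N^{-1/2}+e_n)^\alpha\big)=O_\PP(N^{-\alpha/2}+n^{-1/2}). \]
The rate now follows from \eqref{eq:dec}, \eqref{eq:Xi} and Lemma~\ref{lem:Xi}(a).

For $L\in(0,\infty]$ let $\Theta_n(L)$ be the supremum of $\sqrt k\,|\EE^*\xi_\iota(V^*)|$ over all $(u,v)$ with $N\min\{\hat u,1-\hat u\}\le L$. If $N^{1+\alpha}/n\to\infty$, the above bound and \eqref{eq:dec} give $\sqrt k\Delta_n^{\B}=\Theta_n(\infty)+o_\PP(1)$. By Lemma~\ref{lem:Xi}(a), with probability at least $1-3e^{-z}$,
\begin{equation}\label{eq:trunc}
 \Theta_n(\infty)\le C\sqrt{1+z},\qquad 0\le\Theta_n(\infty)-\Theta_n(L)\le C\sqrt{1+z}\,L^{-1/8}.
\end{equation}

Fix $L<\infty$ and an integer $d$, and condition on $\U$. For large $n$, the $2d$ processes $\sqrt k\xi_i$ and $\sqrt k\xi_{N+1-i}$, $i\le d$, are independent. Almost surely $\kappa(U_l,\cdot)$ tends to $\kappa(0,\cdot)$ uniformly over $l$ in the first $d$ blocks, and to $\kappa(1,\cdot)$ uniformly over the last $d$ blocks. We apply the bracketing central limit theorem for triangular arrays \citep[Theorem~2.11.9]{vdv96}, whose conditions hold for the following reasons. The summands are bounded by $k^{-1/2}$. Increments over distance $\delta$ have variance at most $2\omega(\delta)$. Cutting $\I$ at quantiles of $|B_i|^{-1}\sum_{l\in B_i}\kappa(U_l,\cdot)$ gives bracketing numbers $O(\epsilon^{-2})$, uniformly in $n$. Finally, the covariances converge. Hence the $2d$ processes converge jointly in $\ell^\infty(\I)$, conditionally and thus unconditionally, to
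\[ \beta_{i-1}(\kappa(0,\cdot))\quad\text{and}\quad\beta'_{i-1}(\kappa(1,\cdot)),\qquad i\le d, \]
where all bridges are independent. The limits are continuous, so the processes are asymptotically equicontinuous. With \eqref{eq:second} this gives $\sqrt k\sup_v|\EE^*\xi_i(V^*)-\xi_i(v)|=o_\PP(1)$ for these $2d$ blocks.

For $N\hat u\le L$ we have $p_{N-1,i}(\hat u)\le L^i/i!$, and $\EE\|\sqrt k\xi_i\|\le6$ by Lemma~\ref{lem:conc}. On this range, the supremum of the contribution of all blocks beyond the first $d$ therefore has expectation at most $6\sum_{i\ge d}L^i/i!$, which tends to zero as $d\to\infty$. Furthermore $p_{N-1,i}(x/N)\to e^{-x}x^i/i!$ uniformly in $x\in[0,L]$, and the attainable values of $x=N\hat u$ form a grid of mesh $1/k\to0$. The same statements hold at the right boundary. Since $\kappa(0,\cdot)$ and $\kappa(1,\cdot)$ are onto $\I$, letting $n\to\infty$ and then $d\to\infty$ \citep[Theorem~3.2]{billingsley99} shows that $\Theta_n(L)$ converges in distribution to $\max\{Z_L,Z_L'\}$. Here $Z_L$ and $Z'_L$ are the suprema restricted to $x\le L$.

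Now $Z_L\uparrow Z$ as $L\to\infty$. The first bound in \eqref{eq:trunc} gives $\PP(Z>C\sqrt{1+z})\le3e^{-z}$, so $Z$ is finite. The second bound allows another application of the same approximation theorem, which completes the proof.
\end{proof}

The rate in Theorem~\ref{thm:bernlimit} is best for $N\asymp n^{1/(1+\alpha)}$, where it equals $n^{-\alpha/(2\alpha+2)}$. For $\alpha\le1$ this is slower than the minimax rate of Theorem~\ref{thm:minimax} by a power of $n$. No other choice of the degree does better.

\begin{proposition}
For every $\alpha\in(0,2]$ there is a copula with $\alpha$-H\"older kernel for which no sequence $N(n)\to\infty$ gives $\Delta_n^{\B}=o_\PP(n^{-\alpha/(2\alpha+2)})$.
\end{proposition}
\begin{proof}
Let $c_\alpha:=\int_0^1|u-\frac12|^\alpha\dd u$ and $\kappa(u,v):=v+(|u-\frac12|^\alpha-c_\alpha)v(1-v)$. This function is $\alpha$-H\"older, and $\partial_v\kappa$ is a copula density. Suppose that $\Delta_n^{\B}=o_\PP(n^{-\alpha/(2\alpha+2)})$. Then $N/n\to0$ by Theorem~\ref{thm:bern}. If $N^{1+\alpha}/n\to\infty$ along a subsequence, then $\sqrt k\Delta_n^{\B}=o_\PP(1)$ along it, which contradicts Theorem~\ref{thm:bernlimit} because $Z>0$. Hence $N^{1+\alpha}=O(n)$, that is, $k^{-1/2}=O(N^{-\alpha/2})$.

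At the point $(\frac12,\frac12)$, inequality \eqref{eq:dec} and Lemma~\ref{lem:Xi}(a) give $\hat\kappa-\bar\kappa=o_\PP(k^{-1/2})$, while
\[ \bar\kappa-\kappa=\EE^*(V^*-\tfrac12)+c_\alpha\EE^*(V^*-\tfrac12)^2+\EE^*|U^*-\tfrac12|^\alpha\;\EE^*\big(V^*(1-V^*)\big). \]
The first term is $o_\PP(k^{-1/2})$ by \eqref{eq:first}, the second is nonnegative, and $\EE^*(V^*(1-V^*))\to\frac14$ by \eqref{eq:second}. Since $\sqrt Ne_n=o_\PP(1)$, inequality \eqref{eq:shift} and the central limit theorem show that $\PP^*(|U^*-\frac12|>N^{-1/2})$ converges in probability to a positive constant. So, with probability tending to one, $\Delta_n^{\B}\ge cN^{-\alpha/2}\ge c'n^{-\alpha/(2\alpha+2)}$ for some $c'>0$, a contradiction.
\end{proof}

\section{Consequences to Nonparametric Regression}\label{sec:reg}

For each $x$, either estimator is a distribution function in $y$ whose mass sits on $Y_1,\dots,Y_n$. Its mean, quantiles and expectiles are the regression estimators of \citet[Section~5]{schaerer26}, who proved their consistency at each fixed $x$ (for means and expectiles under a uniform integrability assumption). Our results give quantitative statements that hold simultaneously in $x$.

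\subsection{Mean and expectile regression}

Let $m_\tau(x)$ be the $\tau$-expectile of $K_H(x,\cdot)$ and $\hat m_\tau(x)$ that of the estimator. The case $\tau=\frac12$ is the conditional mean.

\begin{corollary}
Let $\kappa$ be continuous and $Y_1\in[a,b]$ almost surely. For either estimator and every $\tau\in(0,1)$,
\[ \sup_{x\in\R}|\hat m_\tau(x)-m_\tau(x)|\le\frac{\max\{\tau,1-\tau\}}{\min\{\tau,1-\tau\}}\,(b-a)\,\|\hat\kappa-\kappa\|. \]
In particular, if $\kappa$ is $\alpha$-H\"older with $\alpha\le1$, the checkerboard estimator with resolution $\hat N$ has uniform error $O((\log n/n)^{\alpha/(2\alpha+1)})$ almost surely.
\end{corollary}
\begin{proof}
The $\tau$-expectile of a distribution function $\Phi$ on $[a,b]$ is the zero of
\[ t\mapsto\tau\int_t^b(1-\Phi)\dd\lambda-(1-\tau)\int_a^t\Phi\dd\lambda . \]
This function decreases at rate at least $\min\{\tau,1-\tau\}$. Replacing $\Phi$ by $\hat\Phi$ changes it by at most $\max\{\tau,1-\tau\}(b-a)\|\hat\Phi-\Phi\|$. The last claim follows from Theorem~\ref{thm:minimax}(a).
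\end{proof}

\subsection{Quantile regression}

Let $Q^\tau(x):=\inf\{y:K_H(x,(-\infty,y])\ge\tau\}$, and define $\hat Q^\tau(x)$ in the same way from the estimator. Thus $\hat Q^\tau=-\infty$ for $\tau\le0$ and $\hat Q^\tau=\infty$ for $\tau>1$.

\begin{corollary}
Consider the checkerboard estimator under the assumptions of Theorem~\ref{thm:gumbel}(b). For $\vartheta\in(0,1)$ put
\[ b_n:=\sqrt{\frac N{2n}\,\log\frac{2N}{-\log(1-\vartheta)}}. \]
Then $\PP(\Delta_n^{\CB}\le b_n)\to1-\vartheta$, and
\[ \liminf_{n\to\infty}\PP\Big(\hat Q^{\tau-b_n}(x)\le Q^\tau(x)\le\hat Q^{\tau+b_n}(x)\ \text{ for all }x\in\R,\ \tau\in(0,1)\Big)\ge1-\vartheta. \]
\end{corollary}
\begin{proof}
The first claim is Theorem~\ref{thm:gumbel}(b) with $z=-\log(-\log(1-\vartheta))$. If two distribution functions differ by at most $b_n$, then wherever one of them is at least $t$, the other is at least $t-b_n$. Taking $t=\tau$ and $t=\tau+b_n$ gives the two quantile inequalities.
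\end{proof}

These bands cover the whole range of the covariate, and their construction involves no variance estimate, density estimate or resampling.

\end{document}
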